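# How many Koopman modes determine a parabolic system? A trade-off between point sensors and excited modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-dimensional reaction-diffusion system is observed by point sensors along a single trajectory with zero input. Its constant diffusion coefficient, its spatially varying reaction coefficient and its Robin constants are unknown, and the data contain only the Koopman modes that happen to be excited. With one interior and two boundary sensors, the loss of any single mode destroys identifiability. Two interior sensors at an irrational distance still fail after the loss of one suitable mode. In contrast, for $p\ge3$ interior sensors satisfying a generic nonresonance condition, every set of modes whose upper density exceeds an explicit threshold determines the system. The best achievable threshold lies between $1/(p+1)$ and $4/(p+1)$. Consequently, with exact disturbance-free samples on an infinite horizon, order $1/\varepsilon$ suitably placed sensors are necessary and sufficient for identification from every nonzero initial state that vanishes on an interval of length $\varepsilon$.

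## 1 Introduction

Koopman methods turn measured time series into eigenvalues and modes, from which a model for control can be built. For linear parabolic systems this was carried out by Deutscher and Zimmer [3]. They record one trajectory at both boundaries and at one interior point, recover four constant parameters from two Koopman modes, and design a backstepping regulator. They also remark that spatially varying coefficients require infinitely many modes. However, the modes in the data are selected by an unknown initial state and an unknown disturbance. This raises the question of *which* infinite sets of modes suffice, and how the answer depends on the sensors.

For two boundary sensors, Murayama [15] and Suzuki [17] showed that the complete set of modes determines the system, and no mode may be absent [17]. Missing modes can be compensated by prior knowledge of the coefficient, as in Gesztesy and Simon [9]. Feizmohammadi [5] connected this with the support of the initial state. Feizmohammadi and Kian [6] proved, for Dirichlet conditions, that boundary data of a set of modes of upper density $\delta$ suffice if the coefficient is known on an end interval of length greater than $1-\delta$. A small fraction of modes thus requires most of the coefficient in advance.

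Other results use richer measurements. Suzuki [17] can spare finitely many modes when the state and its flux are measured at a suitable interior point, and Mochizuki and Trooshin [14] use related spectral data. Feizmohammadi and Krupchyk [7] allow sparse losses on manifolds by observing an open set. It does not seem to be known whether finitely many point values can compensate for the loss of most modes when the coefficient is known nowhere.

This paper shows that they can. For generic placements that include both boundaries, the loss of a positive fraction of arbitrary modes can be tolerated if and only if there are at least three interior sensors. With $p\geq 3$ well placed interior sensors, the required fraction is of order $1/p$. This order is optimal for every system, and the exact fraction is obtained for almost every placement in an open set. Uniqueness is global: the competing system need not be close to the true one, and the indices of the observed modes need not be known.

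As in [6,9], the proof counts zeros of entire functions. The new step is to use determinants formed from four neighbouring sensors, whose exponential type depends only on the local spacing. The resulting local identities are joined by a rigidity property of transition matrices.

Section 2 states the problem, and Section 3 relates the data to the Koopman modes. Section 4 contains the results on the inverse Sturm-Liouville problem, which are applied to localized initial states in Section 5. Closed-form examples follow in Section 6.

*Notation.* The Wronskian is $[f,g]=fg'-f'g$. The upper density of $K\subset\mathbb N_0$ is $\overline{\operatorname{dens}}\,K=\limsup_{N\to\infty}|K\cap[0,N]|/N$, and the lower density is defined with $\liminf$. Equalities of $L_2$ functions hold almost everywhere.

## 2 Problem formulation

The system of [3], with a spatially varying reaction coefficient, reads

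$$
\begin{aligned}
\dot x(z,t)&=\rho x''(z,t)+a(z)x(z,t)+g_1^\top(z)d(t),\\
x'(0,t)&=q_0x(0,t)+g_2^\top d(t),\\
x'(1,t)&=q_1x(1,t)+u(t)+g_3^\top d(t),\\
\xi(t)&=x(\cdot,t)|_Z+Gd(t).
\end{aligned}\tag{1}
$$

A *system* is a tuple $\Sigma=(\rho,a,q_0,q_1)$ with a constant $\rho>0$, a real $a\in L_2(0,1)$ and $q_0,q_1\in\mathbb R$. The known *layout* $Z$ consists of $p\ge1$ interior sensors $0<z_1<\dots<z_p<1$ and possibly one or both boundary points. The layout of [3] is $\{0,z_1,1\}$.

The disturbance is $d=P_d\omega$ with $\dot\omega=S_d\omega$ and $\omega(0)=\omega_0$. As in [3], the eigenvalues of $S_d$ are simple, lie on the imaginary axis and differ from those of the PDE. An *experiment* consists of such a disturbance model, the quantities $g_1\in L_2$, $g_2$, $g_3$, $G$, and an initial condition (IC) $x_0\in L_2(0,1)$. All of these are unknown. The *data* are the exact samples $\xi(jt_s)$, $j\ge1$, obtained for $u\equiv0$ and a fixed $t_s>0$.

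Let $\lambda_0>\lambda_1>\dots$ be the eigenvalues of $\rho\partial_z^2+a$ with the homogeneous boundary conditions (BCs). The eigenfunctions $\phi_n$ are normalized by $\phi_n(0)=1$.

A system $\tilde\Sigma$ *matches* $\Sigma$ on $K\subset\mathbb N_0$ if, for every $n\in K$, it has the eigenvalue $\lambda_n$ with an eigenfunction $\tilde\phi_n$ satisfying $\tilde\phi_n|_Z=\phi_n|_Z$. The position of $\lambda_n$ in the spectrum of $\tilde\Sigma$ is not prescribed. The set $K$ is *informative* if only $\Sigma$ itself matches $\Sigma$ on $K$. The mode $n$ is *indispensable* if $\mathbb N_0\setminus\{n\}$ is not informative.

The problem is to determine the *critical density*

$$
\delta_c(\Sigma,Z)=\sup\{\overline{\operatorname{dens}}\,K:\ K\text{ is not informative}\}.
$$

## 3 Koopman operator model

Testing (1) with $\phi_n$ gives $\frac{\mathrm d}{\mathrm dt}\langle x,\phi_n\rangle=\lambda_n\langle x,\phi_n\rangle+h_n^\top d$, where

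$$
h_n=\int_0^1g_1\phi_n\,\mathrm dz-\rho g_2\phi_n(0)+\rho g_3\phi_n(1).
$$

Hence, for $t>0$ and a constant matrix $M$,

$$
\xi(t)=M\omega(t)+\sum_{n\ge0}c_n\mathrm e^{\lambda_nt}\phi_n|_Z,\tag{2}
$$

$$
c_n\|\phi_n\|^2=\langle x_0,\phi_n\rangle+h_n^\top P_d(\lambda_nI-S_d)^{-1}\omega_0.\tag{3}
$$

Here $\phi_n|_Z$ is the Koopman mode of the output, and $c_n$ is the initial value of the Koopman eigenfunctional (see [3]). The mode $n$ is *excited* if $c_n\ne0$.

**Lemma 1 (Information in the data).** *If experiments with $\Sigma$ and $\tilde\Sigma$ produce the same data, then $\tilde\Sigma$ matches $\Sigma$ on $\{n:\ c_n\phi_n|_Z\ne0,\ \lambda_n\ne0\}$. Conversely, let $\tilde\Sigma$ match $\Sigma$ on $K$ with $\sup_{n\in K}\|\tilde\phi_n\|<\infty$. Then $\tilde\Sigma$ reproduces the data of every disturbance-free experiment with $\Sigma$ that excites only modes in $K$.*

**Proof.** By (2), the series $\sum_{j\ge1}\xi(jt_s)w^j$ extends meromorphically to $\mathbb C$. The disturbance contributes poles only on the unit circle. The poles off this circle are the points $\mathrm e^{-\lambda_nt_s}$ with $n$ in the stated set, and their residues determine $c_n\phi_n|_Z$. For the converse, use the IC $\sum_{n\in K}c_n\tilde\phi_n$. ∎

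All matching systems constructed below have bounded $\tilde\phi_n$, so the second part applies to them.

With $V=-a/\rho$ and $\mu=-\lambda/\rho=k^2$, the eigenvalue equation becomes

$$
-f''+Vf=\mu f.\tag{4}
$$

Put $\mu_n=-\lambda_n/\rho=k_n^2$. The standard asymptotics, uniform in $z$, are

$$
k_n=\pi n+O(1/n),\quad \phi_n=\cos\pi nz+O(1/n),\quad \phi_n'=-\pi n\sin\pi nz+O(1).\tag{5}
$$

Let $\varphi(z,\mu)$ and $\psi(z,\mu)$ solve (4) with $(\varphi,\varphi')(0)=(1,q_0)$ and $(\psi,\psi')(1)=(1,q_1)$. Denote by $\mathcal E_\tau$ the set of entire functions $F(\mu)$ satisfying

$$
|F(k^2)|\le C(1+|k|)^N\mathrm e^{\tau|\operatorname{Im}k|}
$$

for some $C$ and $N$. The *type* of $F$ is the infimum of the admissible $\tau\ge0$. If a solution of (4) has fixed Cauchy data at $\zeta$, then its value and derivative at $z$ belong to $\mathcal E_{|z-\zeta|}$.

The following known results are used.

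**(R1) Cartwright-Levinson theorem** [13, Lect. 17]. A function $F\not\equiv0$ of type $\tau$ in one of these classes has $\tau r/\pi+o(r)$ zeros in $|\mu|\le r^2$. Types therefore add under multiplication. Moreover, by (5), a function in $\mathcal E_\tau$ that vanishes at $\mu_n$, $n\in K$, is identically zero if $\overline{\operatorname{dens}}\,K>\tau$.

**(R2) Borg-Marchenko theorems** (see [1,16]). On $(\alpha,\beta)$ let $m=f'(\alpha)/f(\alpha)$, where $f$ solves (4) with a Robin or Dirichlet BC at $\beta$. This Weyl function determines $V$ and the BC. If $m-\tilde m=O(\mathrm e^{-2\epsilon|\operatorname{Im}k|})$ as $\mu\to\mathrm i\infty$, with $0<\epsilon<\beta-\alpha$, then $V=\tilde V$ on $(\alpha,\alpha+\epsilon)$. The reflected statements hold as well.

**(R3) Three-spectra theorem** [8]. If the Dirichlet spectra of (4) on $(\alpha,\zeta)$, $(\zeta,\beta)$ and $(\alpha,\beta)$ are pairwise disjoint, they determine $V$ on $(\alpha,\beta)$.

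**(R4) Nonharmonic Fourier series.** Let $\gamma_j$, $j\in\mathbb Z$, be distinct integers with $\sup_j|\gamma_j-j/\delta|<\infty$, and let $J$ be a bounded interval. The functions $\mathrm e^{2\pi\mathrm i\gamma_jz}$ form a Riesz sequence in $L_2(J)$ if $|J|>\delta$ [11], and a frame if $|J|<\delta$ [4]. The hypothesis survives adding or deleting finitely many integers.

## 4 Inverse Sturm-Liouville problem with missing modes

### 4.1 One and two interior sensors

The formulas in the next lemma are the classical double Darboux transformations (cf. [10]). The additional observation is that zeros of the auxiliary solution hide the transformation from the sensors.

**Lemma 2 (Exchange of one mode).** *Fix $n$ and a real $\kappa\ne0$. Consider either of the following choices:*

*(a) $v$ is a real solution of (4) for $\mu=\mu_n-\kappa$, and $W=[\phi_n,v]$;*

*(b) $v=\phi_n$, and $W=1+\kappa\int_0^z\phi_n^2\,\mathrm d\zeta$.*

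*Assume that $W$ has no zero in $[0,1]$ and that $v$ vanishes at all interior sensors. With $L=W'/W$, the system*

$$
\tilde\Sigma=\big(\rho,\ a+2\rho L',\ q_0-L(0),\ q_1-L(1)\big)
$$

*differs from $\Sigma$ and matches it on $\mathbb N_0\setminus\{n\}$. In case (a), its eigenvalue of index $n$ is $\lambda_n+\rho\kappa$.*

**Proof.** In both cases $W'=\kappa\phi_nv$. Put $w=v/W$ and $\tilde V=V-2L'$, so that $L=\kappa\phi_nw$. Differentiation gives

$$
w''=\frac{v''}{W}-\Big(2L'+\kappa\frac{[\phi_n,v]}{W}\Big)w=(\tilde V-\mu_n)w.
$$

For $m\ne n$ define

$$
I_m(z)=\int_0^z\phi_n\phi_m\,\mathrm d\zeta,\qquad \tilde\phi_m=\phi_m-\kappa wI_m.\tag{6}
$$

Then

$$
\tilde\phi_m''-(\tilde V-\mu_m)\tilde\phi_m=\kappa w\big((\mu_n-\mu_m)I_m-[\phi_n,\phi_m]\big)=0.
$$

Orthogonality yields $I_m(0)=I_m(1)=0$. At both boundaries, therefore, $\tilde\phi_m=\phi_m$ and $\tilde\phi_m'=\phi_m'-L\phi_m$, which gives the new BCs. At the interior sensors $\tilde\phi_m=\phi_m$ because $w$ vanishes there.

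In case (b), $\tilde q_0=q_0-\kappa\ne q_0$. In case (a), exchanging $\phi_n$ and $v$ in the first computation shows that $\phi_n/W$ solves the new equation for $\mu_n-\kappa$. This function satisfies the new BCs and has $n$ zeros, so it is the eigenfunction of index $n$. ∎

**Theorem 3 (Indispensable modes).** *Let $\Sigma$ be any system. The following holds with or without boundary sensors.*

*(i) If $p=1$, every mode is indispensable. Moreover, every number greater than $\lambda_0$ is the dominant eigenvalue of a system matching $\Sigma$ on $\{1,2,\dots\}$.*

*(ii) If $p=2$ and $z_2-z_1$ is irrational, the indispensable modes have positive lower density.*

**Proof.** (i) If $\phi_n(z_1)=0$, apply Lemma 2(b) with $\kappa>0$. Otherwise use case (a) with $v(z_1)=0$ and $v'(z_1)=1$. For $\kappa=0$ the Wronskian is the nonzero constant $\phi_n(z_1)$, so it has no zero for small $\kappa$.

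Now let $n=0$ and take any $\kappa>0$. Since $\phi_0>0$, Sturm comparison shows that $z_1$ is the only zero of $v$. Thus $W'=\kappa\phi_0v$ has the sign of $z-z_1$, and $W\ge\phi_0(z_1)>0$.

(ii) Put $h=z_2-z_1$. The Bohr set

$$
B=\{n:\ \operatorname{dist}(nz_1,\mathbb Z)<1/8,\ \operatorname{dist}(nh,\mathbb Z)<h/8\}
$$

has bounded gaps and hence positive lower density. For large $n\in B$, let $j$ be the integer nearest to $nh$, and let $k^2$ be the $j$th Dirichlet eigenvalue on $(z_1,z_2)$. Then $k=\pi j/h+O(1/n)$, so $|k-\pi n|\le\pi/8+O(1/n)$.

The solution $v$ for $\mu=k^2$ with $v(z_1)=0$ and $v'(z_1)=k$ vanishes at both interior sensors. Uniformly on $[0,1]$, it satisfies $v=\sin k(z-z_1)+O(1/n)$ and $v'=k\cos k(z-z_1)+O(1)$. Together with (5), this gives

$$
[\phi_n,v]=\pi n\cos\big(\pi nz_1+(\pi n-k)(z-z_1)\big)+O(1).
$$

The argument lies within $\pi/4+O(1/n)$ of $\pi\mathbb Z$, so the Wronskian has no zero for large $n\in B$. Lemma 2(a) applies unless $k^2=\mu_n$. This equality forces $\operatorname{dist}(nh,\mathbb Z)=O(1/n)$, which by equidistribution occurs only on a set of density zero. ∎

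### 4.2 Three or more interior sensors

Let $p\ge3$. The layout is *nonresonant* for $\Sigma$ if:

**(N1)** the numbers $1,z_1,z_2$ are linearly independent over $\mathbb Q$;

**(N2)** for no $\mu$ does a nontrivial solution of (4) vanish at three consecutive interior sensors.

**Remark 4.** For every $\Sigma$, almost every layout is nonresonant. Indeed, two sensors determine countably many Dirichlet eigenfunctions. Their extensions have countably many zeros in total, and the next sensor only has to avoid these. For constant $a$, (N2) means that neighbouring gaps between interior sensors have irrational ratios.

Some such condition is needed, even for known $\rho$. Let $a$ be constant, $q_0\ne q_1$ and $Z\subset N^{-1}\mathbb Z$. For large multiples $n$ of $N$, the function $v=\sin\pi nz$ vanishes on $Z$, and $[\phi_n,v]=\pi n+O(1)$. Its spectral parameter is not an eigenvalue, because there $\varphi'(1)=q_0\varphi(1)$. By Lemma 2(a) these modes are indispensable, however many sensors are used. ◁

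Define the gaps $\ell_j=z_{j+1}-z_j$ for $1\le j\le p-1$, and the boundary quantities

$$
(\ell_0,e_0)=\begin{cases}(z_1,\ z_3),&0\in Z,\\ (2z_1,\ z_3+\ell_1),&0\notin Z,\end{cases}
\qquad
(\ell_p,e_1)=\begin{cases}(1-z_p,\ 1-z_{p-2}),&1\in Z,\\ (2-2z_p,\ 1-z_{p-2}+\ell_{p-1}),&1\notin Z.\end{cases}
$$

The threshold for uniqueness is

$$
\overline\delta(Z)=\max\Big\{\ell_0,\ \ell_p,\ e_0,\ e_1,\ \max_{2\le j\le p-2}(\ell_{j-1}+2\ell_j+\ell_{j+1})\Big\},\tag{7}
$$

where the inner maximum is omitted for $p=3$.

**Theorem 5 (Informative sets of modes).** *Let $p\ge3$ and let $Z$ be nonresonant for $\Sigma$. Then every $K\subset\mathbb N_0$ with $\overline{\operatorname{dens}}\,K>\overline\delta(Z)$ is informative.*

No nonresonance is required of the competing system. The proof uses the following rigidity property.

**Lemma 6 (Transition matrices).** *Let $V,\tilde V\in L_2(\alpha,\beta)$ be real. Suppose that, for every $\mu$ in a nonempty open set, the two equations (4) have nontrivial solutions $f,\tilde f$ whose Cauchy data agree at $\alpha$ and also at $\beta$. Then $V=\tilde V$.*

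**Proof.** Assume the contrary. Equality of Cauchy data propagates across intervals on which $V=\tilde V$. Thus $[\alpha,\beta]$ may be replaced by the convex hull of the essential support of $V-\tilde V$. Let $\ell>0$ be its length, and let

$$
T=\begin{bmatrix}c&s\\c'&s'\end{bmatrix}
$$

be the transition matrix from $\alpha$ to $\beta$. By assumption and analyticity, $\det(T-\tilde T)\equiv0$. Using $\det T=\det\tilde T=1$, expansion gives

$$
s\tilde s\det(T-\tilde T)=F_\alpha F_\beta-(s-\tilde s)^2,
$$

where $F_\alpha=c\tilde s-\tilde cs$ and $F_\beta=s'\tilde s-\tilde s's$ belong to $\mathcal E_{2\ell}$. Hence

$$
F_\alpha F_\beta=(s-\tilde s)^2\in\mathcal E_{2\ell}.\tag{8}
$$

The Weyl function at $\alpha$ for a Dirichlet BC at $\beta$ is $m=-c/s$, so $\tilde m-m=F_\alpha/(s\tilde s)$. As $\mu\to\mathrm i\infty$, the modulus $|s\tilde s|$ is bounded below by a positive multiple of $|k|^{-2}\mathrm e^{2\ell|\operatorname{Im}k|}$. If $F_\alpha\in\mathcal E_{2\ell-3\epsilon}$ for some small $\epsilon>0$, then (R2) gives $V=\tilde V$ near $\alpha$. This contradicts the choice of $\alpha$.

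Therefore $F_\alpha$ is nonzero and has type $2\ell$. The same holds for $F_\beta$, since $-s'/s$ is the reflected Weyl function at $\beta$. By (R1) their product has type $4\ell$, contradicting (8). ∎

**Proof of Theorem 5.** Let $\tilde\Sigma$ match $\Sigma$ on $K$.

*Step 1: the diffusion coefficient.* For $n\in K$, let $\sigma(n)$ be the index of $\lambda_n$ in the spectrum of $\tilde\Sigma$. By (5),

$$
\sigma(n)=\theta n+O(1/n),\qquad\theta=\sqrt{\rho/\tilde\rho}.
$$

Since $K$ has positive upper density, equidistribution excludes irrational $\theta$. Write $\theta=m_1/m_2$ in lowest terms. Every large $n\in K$ then has the form $n=m_2r$ with $\sigma(n)=m_1r$ and $r\in\mathbb N$.

The matching at $z_1$ and $z_2$, together with (5), gives $H(\pi rz_1,\pi rz_2)=O(1/r)$ for these $r$, where

$$
H(y_1,y_2)=\cos m_2y_1\cos m_1y_2-\cos m_2y_2\cos m_1y_1.
$$

If $m_1\ne m_2$, then $H$ is a nonzero trigonometric polynomial, and its zero set has measure zero. By (N1), the points $(\pi rz_1,\pi rz_2)$ are equidistributed modulo $2\pi$. Thus $H$ can tend to zero only along a set of density zero, a contradiction. Consequently $\tilde\rho=\rho$, and both systems have the same spectral parameter $\mu$.

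*Step 2: three sensors.* Let $f_1,f_2$ solve (4) with $[f_1,f_2]=1$. For $i<j$ put

$$
s_{ij}=f_1(z_i)f_2(z_j)-f_1(z_j)f_2(z_i).
$$

This is the value at $z_j$ of the solution with Cauchy data $(0,1)$ at $z_i$. It belongs to $\mathcal E_{z_j-z_i}$, and its zeros are the Dirichlet eigenvalues on $(z_i,z_j)$. For $2\le j\le p-1$ define

$$
f|_j=\big(f(z_{j-1}),f(z_j),f(z_{j+1})\big),\qquad N_j=\big(s_{j,j+1},-s_{j-1,j+1},s_{j-1,j}\big).
$$

Since $N_j=f_1|_j\times f_2|_j$, every solution satisfies the bilinear relation $N_j\cdot f|_j=0$.

Call $j$ *regular* if $N_j\times\tilde N_j\equiv0$. Then

$$
j\text{ is regular}\iff V=\tilde V\text{ on }(z_{j-1},z_{j+1}).\tag{9}
$$

The implication from right to left is immediate. For the converse, (N2) shows that no two components of $N_j$ have a common zero. Regularity therefore gives $\tilde N_j=gN_j$ with an entire function $g$. On the circles $|k|=\pi(r+\frac12)/\ell_j$, $r\in\mathbb N$, both $s_{j,j+1}$ and $\tilde s_{j,j+1}$ equal $k^{-1}\sin(k\ell_j)(1+O(1/r))$. The maximum principle yields $g\equiv1$. The three Dirichlet spectra of the two systems thus coincide and are pairwise disjoint, and (R3) proves (9).

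*Step 3: identities enforced by the data.* For $2\le j\le p-2$, let $D_j$ be the determinant whose columns are the values of $f_1,f_2,\tilde f_1,\tilde f_2$ at $z_{j-1},\dots,z_{j+2}$. It vanishes exactly when a nonzero pair of solutions $(f,\tilde f)$ agrees at these four points. In particular, $D_j(\mu_n)=0$ for $n\in K$.

Laplace expansion along the first two columns expresses $D_j$ as a sum of terms $\pm s_{i_1i_2}\tilde s_{i_3i_4}$ with complementary index pairs. Each term lies in $\mathcal E_{\ell_{j-1}+2\ell_j+\ell_{j+1}}$. By (7) and (R1),

$$
D_j\equiv0,\qquad 2\le j\le p-2.\tag{10}
$$

If $0\in Z$, the matching at $0$ gives $\tilde\phi_n=\tilde\varphi(\cdot,\mu_n)$. The functions $\varphi(z_i,\cdot)-\tilde\varphi(z_i,\cdot)$, $i\le3$, then vanish at $\mu_n$, $n\in K$, and belong to $\mathcal E_{z_3}$. Hence

$$
\varphi|_2\equiv\tilde\varphi|_2\qquad\text{if }0\in Z.\tag{11}
$$

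If $0\notin Z$, apply (R1) instead to $\tilde N_2\cdot\varphi|_2$ and $N_2\cdot\tilde\varphi|_2$. These vanish at the same points and belong to $\mathcal E_{z_3+\ell_1}$. In both cases it follows that

$$
\tilde N_2\cdot\varphi|_2\equiv N_2\cdot\tilde\varphi|_2\equiv0.\tag{12}
$$

The reflected identities hold for $\psi$ and $\tilde\psi$ with the index $p-1$.

*Step 4: all indices are regular.* Suppose that $\{i,\dots,j\}\subset\{2,\dots,p-1\}$ is a maximal run of indices that are not regular. Let $\Omega$ be the set of $\mu$ at which all $s_{r,r+1}$ and $\tilde s_{r,r+1}$, and all $N_r\times\tilde N_r$ with $i\le r\le j$, are nonzero. Its complement in $\mathbb C$ is discrete.

Fix $\mu\in\Omega$ and $r$ in the run. The map $f\mapsto f|_r$ is an isomorphism from the solution space onto the plane annihilated by $N_r$, and likewise for $\tilde\Sigma$. The two planes are distinct. The pairs $(f,\tilde f)$ with $f|_r=\tilde f|_r$ therefore form a one-dimensional space $\mathcal L_r$.

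If $r<j$, then (10) supplies a nonzero pair in $\mathcal L_r\cap\mathcal L_{r+1}$, so these spaces coincide. Thus one pair of nontrivial solutions $(f,\tilde f)$ spans all $\mathcal L_r$ of the run and agrees at $z_{i-1},\dots,z_{j+1}$.

There are two possibilities at the left end of the run.

- If $i=2$, then (12) places $\varphi|_2$ and $\tilde\varphi|_2$ in the intersection of the two planes. Hence $f$ is a multiple of $\varphi$, and $\tilde f$ is a multiple of $\tilde\varphi$.
- If $i>2$, then $i-1$ is regular, so $V=\tilde V$ on $(z_{i-1},z_i)$. There $f-\tilde f$ solves (4) and vanishes at both ends. Since $s_{i-1,i}\ne0$, the Cauchy data of $f$ and $\tilde f$ agree at $z_{i-1}$.

The reflected alternatives hold at the right end. Each combination is contradictory:

- If $i=2$ and $j=p-1$, then $f$ satisfies both BCs, and every $\mu\in\Omega$ is an eigenvalue.
- If $i=2$ and $j<p-1$, then $[\varphi,\tilde\varphi](z_{j+1})=0$ on $\Omega$. By (R2), $V=\tilde V$ on $(0,z_{j+1})$, so $j$ is regular. The case $i>2$, $j=p-1$ is symmetric.
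- If $i>2$ and $j<p-1$, Lemma 6 gives $V=\tilde V$ on $(z_{i-1},z_{j+1})$, so $j$ is again regular.

Hence no such run exists, and (9) gives $V=\tilde V$ on $(z_1,z_p)$.

*Step 5: the end intervals.* If $0\in Z$, then (11) and $V=\tilde V$ on $(z_1,z_2)$ show that $\varphi=\tilde\varphi$ on this interval whenever $s_{12}\ne0$. Thus $[\varphi,\tilde\varphi](z_1)\equiv0$.

If $0\notin Z$, take $n\in K$. The difference $\phi_n-\tilde\phi_n$ solves (4) on $(z_1,z_3)$ and vanishes at three sensors, so it is zero there by (N2). The function $[\varphi,\tilde\varphi](z_1)\in\mathcal E_{2z_1}$ therefore vanishes at $\mu_n$, $n\in K$. By (R1) it vanishes identically.

In both cases (R2) gives $V=\tilde V$ on $(0,z_1)$ and $q_0=\tilde q_0$. The same argument on $(z_p,1)$ completes the proof. ∎

### 4.3 The critical density

The largest gap limits what a layout can achieve. With the $\ell_j$ defined above, which make sense for every $p\ge1$, put

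$$
\underline\delta(Z)=\max\{\ell_0,\dots,\ell_p\}\ge\frac1{p+1}.
$$

The proof of the following result is given in the Appendix.

**Theorem 7 (Uninformative sets of modes).** *Let $\Sigma$ and $Z$ be arbitrary, and let $0<\delta<\min\{1,\underline\delta(Z)\}$. For all sufficiently large $N$, the set*

$$
K=\{\lfloor j/\delta\rfloor:\ j\ge1\}\cap[N,\infty),\tag{13}
$$

*which has density $\delta$, is not informative. A continuum of systems matches $\Sigma$ on $K$, each with bounded $\tilde\phi_n$.*

**Corollary 8 (Sensors versus modes).** *Let $\Sigma$ be any system and $p\ge3$.*

*(i) Every nonresonant layout satisfies*

$$
\min\{1,\underline\delta(Z)\}\le\delta_c(\Sigma,Z)\le\overline\delta(Z)\le4\underline\delta(Z).
$$

*In particular, $\delta_c=\overline\delta$ if $\overline\delta\le1$ and the maximum in (7) is attained by $\ell_0$ or $\ell_p$.*

*(ii) The infimum over all layouts with $p$ interior sensors satisfies*

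$$
\frac1{p+1}\le\inf_Z\delta_c(\Sigma,Z)\le\frac4{p+1}.
$$

*(iii) Every nonresonant layout containing both boundaries has $\delta_c\le\max\{z_3,1-z_1\}<1$.*

**Proof.** Part (i) combines Theorems 5 and 7 with the definition (7). Theorem 7 also gives the lower bound in (ii). For the upper bound, the positions $z_j=j/(p+1)$ give $\overline\delta\le4/(p+1)$. The threshold is continuous in the interior positions, and nonresonant layouts are dense by Remark 4. For (iii), apply Theorem 5 to the sublayout $\{0,z_1,z_2,z_3,1\}$. ∎

By Theorem 3, $\delta_c=1$ for almost every layout with $p\le2$. With both boundary sensors, a third interior sensor can lower this value to nearly $1/2$, since both bounds in (i) tend to $1/2$ as $z_1,z_2,z_3\to1/2$. Without boundary sensors, the exact case of (i) includes all nonresonant layouts with $z_1<1/2<z_p$ and sufficiently small $z_p-z_1$.

## 5 Identification from localized experiments

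The density condition is automatic for many experiments. Deducing the density of excited modes from a support condition is an idea of [5]. It is used here for a gap at an unknown location and in the presence of disturbances.

**Theorem 9 (Localized experiments).** *Let $\Sigma$ be any system and $0<\varepsilon<1$.*

*(i) Let $p\ge3$ and let $Z$ be nonresonant with $\overline\delta(Z)<\varepsilon/2$. Suppose that $x_0$ and $g_1$ vanish on a common interval of length $\varepsilon$ and that at least one mode is excited. Then no experiment with a different system produces the same data.*

*(ii) If $\underline\delta(Z)>\varepsilon$, there is a nonzero $x_0$ vanishing on $(0,\varepsilon)$ whose disturbance-free data are also produced by a different system.*

**Proof.** (i) Let $(\alpha,\beta)$ be the interval and $\zeta$ its midpoint. Put $\chi(\lambda)=\det(\lambda I-S_d)$. Multiply the right-hand side of (3) by $\chi(\lambda_n)$, and split it into the contributions from $[0,\alpha]$ and $[\beta,1]$, including the respective boundary terms. Both are linear in $\phi_n$ and polynomial in $\lambda_n$.

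Replace $\lambda_n$ by $-\rho\mu$. Replace $\phi_n$ by $\varphi$ in the first contribution and by $\psi$ in the second. This defines $F_0\in\mathcal E_\alpha$ and $F_1\in\mathcal E_{1-\beta}$. Set

$$
Q(z,\mu)=F_0(\mu)\psi(z,\mu)+F_1(\mu)\varphi(z,\mu).
$$

Since $\phi_n=\varphi(\cdot,\mu_n)=\phi_n(1)\psi(\cdot,\mu_n)$,

$$
Q(z,\mu_n)=\chi(\lambda_n)c_n\|\phi_n\|^2\psi(z,\mu_n).
$$

The functions $Q(\zeta,\cdot)$ and $Q'(\zeta,\cdot)$ belong to $\mathcal E_{1-\varepsilon/2}$ and vanish at $\mu_n$ whenever $c_n=0$. They are not both identically zero, because some $c_n\ne0$ and $\chi(\lambda_n)\ne0$. By (R1), the excited modes have lower density at least $\varepsilon/2$. Condition (N2) ensures $\phi_n|_Z\ne0$ for all $n$, so Lemma 1 and Theorem 5 apply.

(ii) Choose $\varepsilon<\delta<\min\{1,\underline\delta\}$ and take $K$ from Theorem 7. By (R4), even extension and rescaling, the functions $\cos\pi nz$, $n\in K$, form a frame of $L_2(0,\varepsilon)$. They remain a frame after any finite deletion. The synthesis operator $\ell_2(K)\to L_2(0,\varepsilon)$ is therefore onto and has an infinite-dimensional kernel.

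By (5), replacing $\cos\pi nz$ by $\phi_n$ is a Hilbert-Schmidt perturbation. This preserves the semi-Fredholm index $+\infty$ [12, Th. IV.5.26]. Hence some nonzero real $x_0=\sum_{n\in K}c_n\phi_n$ vanishes on $(0,\varepsilon)$, and Lemma 1 gives the claim. ∎

Without disturbances, every $x_0\ne0$ excites a mode. Thus $p+1>8/\varepsilon$ suffices for almost every layout close enough to the equidistant one, whereas no layout with $p+1<1/\varepsilon$ suffices.

Uniqueness also has a qualitative consequence for finite noisy records.

**Corollary 10 (Finite data).** *Let $p\ge3$ and let $Z$ be nonresonant for $\Sigma$. Consider a disturbance-free experiment whose excited modes have upper density greater than $\overline\delta(Z)$. Fix a compact set $\mathcal C\subset(0,\infty)\times L_2\times\mathbb R^2$ of systems, a bound $R$ and an open neighbourhood $U$ of $\Sigma$. Then there are $m\in\mathbb N$ and $\eta>0$ with the following property. If $\tilde\Sigma\in\mathcal C$, without disturbance and with an IC of norm at most $R$, reproduces the first $m$ samples to within $\eta$, then $\tilde\Sigma\in U$.*

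**Proof.** Otherwise there is a counterexample for every $m$ with $\eta=1/m$. Along a subsequence, the systems converge to a point outside $U$ and the ICs converge weakly. Eigenvalues and eigenfunctions depend continuously on the system, the latter in the maximum norm, and (5) is uniform on $\mathcal C$. Each sample in (2) therefore converges by dominated convergence. The limit system reproduces all data, contradicting Lemma 1 and Theorem 5. ∎

**Remark 11.** Under Theorem 9(i), the data determine all plant coefficients entering a backstepping regulator design such as [2]. As in [3], the disturbance locations need not be known. The remaining requirements of the design, such as smoothness of $a$ and knowledge of the disturbance frequencies, have to be ensured separately. ◁

## 6 Example

Consider first the layout $\{0,\frac12,1\}$ from the example in [3] and the stable system $\Sigma=(1,-1,0,0)$. Lemma 2(a) with $n=0$, $\kappa=4$ and $v=\sinh(2z-1)$ yields

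$$
\tilde a(z)=-1+\frac8{\cosh^2(2z-1)},\qquad\tilde q_0=-\tilde q_1=2\tanh1.
$$

This system is unstable, with eigenvalue $3$ and eigenfunction $1/\cosh(2z-1)$. By (6), the Volterra transformation

$$
\tilde x(z,t)=x(z,t)-2\tanh(2z-1)\int_0^zx(\zeta,t)\,\mathrm d\zeta
$$

maps every unforced zero-mean trajectory of $\Sigma$ to a trajectory of $\tilde\Sigma$ with the same three measurements. These data do not even decide stability.

Next, take the system $\Sigma=(1.5,8,2.5,-2)$ of [3]. For its original layout every mode is indispensable once spatially varying competitors are admitted. Move the same three sensors to

$$
z_1=\frac{3-\sqrt5}2,\qquad z_2=\frac{2\sqrt3}7,\qquad z_3=1-z_1.
$$

The rational independence of $1,\sqrt3,\sqrt5$ gives (N1) and the irrationality of $\ell_2/\ell_1$, hence (N2). Furthermore, $e_0\approx0.731$, $e_1\approx0.741$ and $\ell_0=\ell_3=3-\sqrt5$. Corollary 8(i) gives the exact value

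$$
\delta_c=3-\sqrt5\approx0.764.
$$

For instance, the system remains determined if every fifth mode and any finite number of further modes are absent. Restoring the two boundary sensors gives $\delta_c\le z_3\approx0.618$.

## 7 Concluding remarks

Generically placed interior sensors can replace both complete excitation and prior knowledge of the reaction coefficient. The order $1/p$ of the critical density is optimal, but its best constant, which lies between $1$ and $4$, is not determined here. The results concern identifiability and assume a constant diffusion coefficient. Corollary 10 gives no bound on the record length or the admissible noise, so quantitative estimates for a Hankel-DMD implementation remain open.

## Appendix A. Proof of Theorem 7

The potential $V$ is replaced by $V+b$, where $b$ is real and supported in a sensor-free interval $J=(\alpha,\beta)$ corresponding to the largest $\ell_j$. The other parameters are kept. Put $K_0=\{\lfloor j/\delta\rfloor:j\ge1\}$.

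*Case 1: both ends of $J$ carry sensors.* Then $|J|>\delta$. Define the real-linear operator

$$
A:L_2(J;\mathbb R)\to\mathbb R\oplus\ell_2(K_0;\mathbb C),\qquad
Ab=\Big(\int_Jb\,\mathrm dz,\ \Big(\int_Jb\,\mathrm e^{2\pi\mathrm inz}\,\mathrm dz\Big)_{n\in K_0}\Big).
$$

Apply (R4) to $(-K_0)\cup\{0\}\cup K_0$. Prescribing conjugate moments at $\pm n$ and taking the real part shows that $A$ is bounded and onto. Let $A^+$ be a bounded right inverse. Since $\delta<1$, a further pair $\pm n_*$ can be added to the frequencies. Prescribing a nonzero moment only there shows that $\ker A\ne\{0\}$.

For $\|b\|\le1$ and large $n$, let $y_n[b]$ solve (4) with potential $V+b$, $\mu=\mu_n$ and Cauchy data $(1,q_0+\mathrm ik_n)$ at $0$. It satisfies

$$
y(z)=\mathrm e^{\mathrm ik_nz}+q_0\frac{\sin k_nz}{k_n}+\int_0^z\frac{\sin k_n(z-\zeta)}{k_n}(V+b)(\zeta)y(\zeta)\,\mathrm d\zeta.
$$

Gronwall's inequality and (5) give $y_n[b]=\mathrm e^{\mathrm i\pi nz}+O(1/n)$ and

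$$
2\phi_ny_n[b]=1+\mathrm e^{2\pi\mathrm inz}+r_n[b],\tag{A.1}
$$

where, uniformly on the unit ball,

$$
\|r_n[b]\|_\infty\le C/n,\qquad\|r_n[b]-r_n[\hat b]\|_\infty\le C\|b-\hat b\|/n.
$$

Let $\mathcal R(b)$ have the entries $\int_Jb\,r_n[b]\,\mathrm dz$ for $n\in K=K_0\cap[N,\infty)$, with all other entries zero. Then $\mathcal R(0)=0$, and $\mathcal R$ has Lipschitz constant $O(N^{-1/2})$ on the unit ball. Choose $N$ so large that $A^+\mathcal R$ has Lipschitz constant at most $1/2$.

For each $b_0\in\ker A$ with $\|b_0\|\le1/2$, the map $b\mapsto b_0-A^+\mathcal R(b)$ is a contraction of the unit ball into itself. Its fixed point satisfies $Ab+\mathcal R(b)=0$, and distinct $b_0$ give distinct fixed points. By (A.1),

$$
\int_Jb\,\phi_ny_n[b]\,\mathrm dz=0,\qquad n\in K.\tag{A.2}
$$

Put $y=y_n[b]$ and $\tilde\phi_n=\operatorname{Re}y$. This function has the Cauchy data of $\phi_n$ at $0$ and equals $\phi_n$ on $[0,\alpha]$. The Wronskian $[\tilde\phi_n,y]$ is constant, while $[\phi_n,y]'=b\phi_ny$. Thus (A.2) gives $[\phi_n-\tilde\phi_n,y](\beta)=0$.

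Since $\operatorname{Re}y$ and $\operatorname{Im}y$ form a fundamental system, the Cauchy data of $\phi_n$ and $\tilde\phi_n$ agree at $\beta$. Consequently $\tilde\phi_n=\phi_n$ outside $J$, and $\tilde\phi_n$ satisfies both BCs. These are the required matching eigenfunctions, and they are uniformly bounded.

*Case 2: one end of $J$ carries no sensor.* By reflection, let $J=(0,z_1)$ and $0\notin Z$, so that $2z_1>\delta$. Replace $A$ and $\mathcal R$ by their real parts. Applying (R4) on $(-z_1,z_1)$ with real even moments shows that the new $A$ maps onto $\mathbb R\oplus\ell_2(K_0;\mathbb R)$ and has a nontrivial kernel.

The same contraction now gives the real part of (A.2), that is, $[\phi_n,\operatorname{Re}y_n[b]](z_1)=0$. A multiple of $\operatorname{Re}y_n[b]$ therefore equals $\phi_n$ on $[z_1,1]$, which contains all sensors, and satisfies both BCs. Evaluation at $z=1$ shows that the multipliers tend to $1$. The matching eigenfunctions are again bounded. ∎
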